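\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dis}[1]{\lvert#1\rvert_{\perp}}

\title{\LARGE\bf A Short Convergence Proof for the Distributed\\
Macroscopic Optimization of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that BILD-MACRO, the distributed bilevel
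algorithm of Brumali, Carnevale, Mart\'inez, and Notarstefano, converges to the
set of stationary points. The local estimation costs differ only by linear
terms, so the disagreement among the agents can be bounded independently of
their estimation error. This yields one scalar recursion for all the errors,
and the descent lemma completes the proof. The step sizes we obtain work for
all admissible initial conditions at once. As in the original argument, the
optimization step is chosen after the learning step. We show by a
counterexample that this order is necessary: the original statement is false
if its step-size bounds are read as mutually independent.
\end{abstract}

\section{INTRODUCTION}

The collective behavior of a large multi-agent system can be described by a
density, which the agents must both estimate and shape. Brumali, Carnevale,
Mart\'inez, and Notarstefano~\cite{source} model this task as a bilevel problem
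and solve it with the distributed algorithm BILD-MACRO. Their main
result~\cite[Thm.~1]{source} is convergence to the set of stationary points.
Its proof treats a boundary-layer system with a Lyapunov function adapted
from~\cite{integral}, and a reduced system with a Moreau envelope. The two are
joined by a semi-global extension of the timescale separation
theorem~\cite[Thm.~3]{unifying}, whose proof is deferred, and LaSalle's
principle gives the conclusion. The extended version~\cite{extended} allows
more general estimation costs and again relies on timescale separation and a
Moreau envelope.

Related algorithms have been analyzed by direct estimates. For gradient
tracking, it is standard to separate the average of the iterates from their
disagreement~\cite{nedic,quli}, and to measure the latter in a norm adapted to
the graph~\cite{xinkhan}. For single-loop bilevel methods, the
works~\cite{suonpera,dizon} describe the inner algorithm by a ``tracking
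inequality,'' while~\cite{chen,dong} use the cost plus squared errors as a
Lyapunov function. We borrow these ideas, but use no result of these papers.

This paper makes two contributions. First, we prove the convergence theorem by
elementary estimates. The simplification comes from the likelihood: all agents
share its nonlinear part, whose gradient and Hessian are globally Lipschitz.
Hence the disagreement obeys a recursion that does not involve the average
estimate, and the gradient and Hessian trackers can be treated as one variable.
No boundary-layer system, Moreau envelope, timescale separation theorem, or
invariance principle is needed, and the result is global rather than
semi-global. Second, we settle how the theorem must be read. The proof
in~\cite{source} uses three conditions that the statement omits: an aperiodic
graph, a locally Lipschitz gradient of the macroscopic cost, and an
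optimization step chosen after the learning step. We state them explicitly and
show that the theorem fails if any one is dropped. The convergence proof does
not depend on these counterexamples.

Sections~\ref{sec:setup} and~\ref{sec:algo} recall the problem and the
algorithm and state the theorem. Section~\ref{sec:analysis} contains the
analysis, and Section~\ref{sec:examples} the counterexamples.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of vectors and the Frobenius
norm of matrices. A \emph{stack} $v=\operatorname{col}(v_1,\dots,v_N)$ has one
vector or matrix block per agent. Its mean is $\bar v:=\frac1N\sum_i v_i$, and
$\one u$ is the stack of $N$ copies of $u$. A map defined on one block acts on
stacks blockwise, e.g.,
$\phi(x)=\operatorname{col}(\phi(x_1),\dots,\phi(x_N))$. The transposed
Jacobian of $\phi$ is $\nabla\phi$. Finally, $\cP_{\cC}$ and $\cP_{\ge w}$ are
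the projections onto $\cC$ and onto the convex set of symmetric matrices
$M\succeq wI$.

\section{Problem Setup and Bilevel Formulation}\label{sec:setup}

A network of $N$ agents communicates over a directed graph with weighted
adjacency matrix $\cA\in\R^{N\times N}$.

\begin{assumption}\label{ass:graph}
The matrix $\cA$ is doubly stochastic, and its graph is strongly connected and
aperiodic.
\end{assumption}

Agent $i$ has a microscopic state $x_i\in\cC_i\subset\R^d$, so the stack $x$
lies in $\cC:=\cC_1\times\dots\times\cC_N$. The density of the agents over a
compact domain $\cS\subset\R^d$ of positive volume is modeled by the
exponential family
\[
p(c,u):=\frac{e^{u^\top\phi(c)}}{Z(u)},\qquad
Z(u):=\int_{\cS}e^{u^\top\phi(c)}\,\mathrm dc,\qquad u\in\R^m,
\]
with sufficient statistics $\phi:\R^d\to\R^m$. Given $w>0$, let
\[
\psi(u):=\ln Z(u)+\tfrac w2\norm u^2,\qquad H:=\nabla^2\psi .
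\]
The regularized negative log-likelihood of agent $i$ is
$g_i(x_i,u):=\psi(u)-u^\top\phi(x_i)$. For a macroscopic cost $f:\R^m\to\R$,
the problem studied in~\cite{source} is
\begin{equation}\label{eq:problem}
\min_{x\in\cC}\ \ell(x):=f(\theta(x)),\qquad
\theta(x):=\operatorname*{argmin}_{u\in\R^m}\ \frac1N\sum_{i=1}^N g_i(x_i,u).
\end{equation}

\begin{assumption}\label{ass:cost}
The set $\cC$ is compact, convex, and nonempty, and $f$ has a locally Lipschitz
gradient.
\end{assumption}

\begin{assumption}\label{ass:phi}
The map $\phi$ is of class $C^2$.
\end{assumption}

\begin{remark}
Aperiodicity is used in~\cite[App.~B]{source}, where the disagreement part of
$\cA$ is taken to be Schur. Lipschitz continuity of $\nabla f$ is used
in~\cite[Sec.~IV-B]{source}, as part of the Lipschitz continuity of the
dynamics. The extended version~\cite{extended} secures both by assuming
self-loops and $f\in C^2$. We do not need the hypothesis $\ell\in C^2$
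of~\cite{source}.
\end{remark}

\section{BILD-MACRO and Its Convergence Properties}\label{sec:algo}

\subsection{The Algorithm}

Agent $i$ stores an estimate $y_i\in\R^m$ of $\theta(x)$, a gradient tracker
$r_i\in\R^m$, and a symmetric Hessian tracker $q_i\in\R^{m\times m}$. Let $\cX$
be the set of all such states $\xi=(x,y,r,q)$ with $x\in\cC$, and let $G(\xi)$
be the stack with blocks
\[
G_i(\xi):=\nabla\phi(x_i)\,(\cP_{\ge w}[q_i])^{-1}\,\nabla f(y_i).
\]
With $A:=\cA\otimes I_m$, step sizes $\gamma_x,\gamma_y>0$, and
$\delta\in(0,1]$, BILD-MACRO is the iteration
\begin{subequations}\label{eq:sys}
\begin{align}
x^{k+1}&=x^k+\delta\big(\cP_{\cC}[x^k-\gamma_xG(\xi^k)]-x^k\big),\label{eq:x}\\
y^{k+1}&=Ay^k-\gamma_yr^k,\label{eq:y}\\
r^{k+1}&=Ar^k+\nabla\psi(y^{k+1})-\nabla\psi(y^k)-\phi(x^{k+1})+\phi(x^k),
\label{eq:r}\\
q^{k+1}&=Aq^k+H(y^{k+1})-H(y^k).\label{eq:q}
\end{align}
\end{subequations}
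It leaves $\cX$ invariant, and it is initialized in
\[
\Xi:=\{\xi\in\cX\mid r=\nabla\psi(y)-\phi(x),\ q=H(y)\}.
\]

\subsection{Convergence Properties}

When all estimates are exact, the state is
$\xi^\star(x):=(x,\one\theta(x),0,\one H(\theta(x)))$. The equilibria
associated with the stationary points of~\eqref{eq:problem} form the set
\[
\Pi:=\{\xi^\star(x)\mid x\in\cC,\
\nabla\ell(x)^\top(x'-x)\ge0\ \ \forall x'\in\cC\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:phi}, there exist
$\bar\gamma_y,\eta>0$ with the following property. For all $\xi^0\in\Xi$,
$\gamma_y\in(0,\bar\gamma_y)$, $\gamma_x>0$, and $\delta\in(0,1]$ such that
$\gamma_x\delta\le\eta\gamma_y$, the trajectory of~\eqref{eq:sys} satisfies
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}\ \inf_{\xi\in\Pi}\norm{\xi^k-\xi}=0.
\end{equation}
\end{theorem}
\noindent We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

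\begin{remark}
To recover the three bounds of~\cite[Thm.~1]{source}, take any
$\bar\gamma_x>0$ and $\bar\delta:=\min\{1,\eta\gamma_y/\bar\gamma_x\}$. Unlike
those in~\cite{source}, they do not depend on $\xi^0$. The dependence of
$\bar\delta$ on $\gamma_y$ is not displayed in the original statement, but it
is present in its proof: there, $\bar\delta$ comes from the decay rate of the
learning dynamics, which vanishes with $\gamma_y$. By
Proposition~\ref{prop:order} below, it cannot be removed.
\end{remark}

\begin{remark}
Our signs are those of~\cite{extended}. In~\cite[Eq.~(13)]{source} the
direction $G$ has the opposite sign, and the stationarity inequality is
reversed as well. Together, these changes replace $f$ by $-f$. Our assumptions
are invariant under this replacement, so all our results apply to that version
too.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{ass:graph}--\ref{ass:phi} are in force in this section. A
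\emph{constant} may depend on the problem data and on $\cA$, but not on
$\xi^0$, $\gamma_x$, $\gamma_y$, or $\delta$.

\subsection{Preparatory Results}

Let $h(u):=[\,\nabla\psi(u)\ \ H(u)\,]\in\R^{m\times(m+1)}$, and let $B>0$
bound $\norm\phi$ on $\cS\cup\cC_1\cup\dots\cup\cC_N$.

\begin{lemma}\label{lem:reg}
The map $h$ is Lipschitz on $\R^m$, $G$ is Lipschitz on bounded subsets of
$\cX$, and $\theta$ and $\nabla\ell$ are Lipschitz on $\cC$. Moreover, for all
$u\in\R^m$ and $x\in\cC$,
\begin{equation}\label{eq:reg}
H(u)\succeq wI,\qquad \norm{\nabla\psi(u)-wu}\le B,\qquad
\nabla\psi(\theta(x))=\overline{\phi(x)},\qquad
G(\xi^\star(x))=N\nabla\ell(x).
\end{equation}
\end{lemma}
\noindent See Appendix~\ref{app:reg} for the proof.

By Assumption~\ref{ass:graph} and the Perron--Frobenius theorem, there are
$\kappa\ge1$ and $\rho\in(0,1)$ such that
$\norm{A^jv-\one\bar v}\le\kappa\rho^j\norm v$ for all stacks $v$ and all
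$j\ge0$. We measure disagreement with the seminorm
$\dis v:=\sup_{j\ge0}\rho^{-j}\norm{A^jv-\one\bar v}$. Since $A$ preserves
means and fixes every $\one u$,
\begin{equation}\label{eq:semi}
\dis{Av}\le\rho\dis v,\qquad
\norm{v-\one\bar v}\le\dis v\le\kappa\norm{v-\one u}\quad\text{for all }u.
\end{equation}
Fix $L\ge1$ such that $L/\kappa$ is a Lipschitz constant of $h$ on $\R^m$ and
of $\phi,\theta,\nabla\ell$ on $\cC$. In particular,
$wI\preceq H\preceq LI$. Because all agents apply the same map $h$,
\begin{equation}\label{eq:key}
\dis{h(y)}\le\kappa\norm{h(y)-\one h(\bar y)}\le L\dis y .
\end{equation}
This inequality is what decouples the disagreement from the estimation error.

Let $\varepsilon:=(1-\rho)/(4L)$. Along a trajectory of~\eqref{eq:sys}, define
$\Delta_k:=\norm{x^{k+1}-x^k}$ and
\[
s^k:=[\,r^k\ \ q^k\,]-h(y^k),\qquad
D_k:=\dis{y^k}+\varepsilon\dis{s^k},\qquad
E_k:=D_k+\norm{\bar y^k-\theta(x^k)}.
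\]
The variable $s^k$ is a variant of the coordinates
in~\cite[Eq.~(14)]{source}, in which only the term common to all agents is
subtracted.

\begin{lemma}\label{lem:track}
There are constants $b_1,b_2$ such that, whenever $\xi^0\in\Xi$ and
$\gamma_y\le\varepsilon^2$,
\begin{subequations}
\begin{align}
E_{k+1}&\le(1-\gamma_yw)E_k+2L\Delta_k,\label{eq:track}\\
\norm{\xi^k-\xi^\star(x^k)}&\le b_1E_k,\label{eq:dist}\\
\limsup_{k\to\infty}E_k&\le b_2.\label{eq:bounded}
\end{align}
\end{subequations}
\end{lemma}
\noindent See Appendix~\ref{app:track} for the proof.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Set $\bar\gamma_y:=\varepsilon^2$ and $\mu:=\gamma_yw\in(0,1)$.
By~\eqref{eq:dist} and~\eqref{eq:bounded}, $\xi^k$ eventually stays within
distance $b_1(b_2+1)$ of the compact set $\xi^\star(\cC)$. By
Lemma~\ref{lem:reg}, $G$ is Lipschitz on this bounded part of $\cX$. Hence
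there is a constant $K$ such that
\[
\norm{\nabla\ell(x^k)-\tfrac1NG(\xi^k)}
=\tfrac1N\norm{G(\xi^\star(x^k))-G(\xi^k)}\le KE_k
\]
for all large $k$. From now on we consider only such $k$.

Since $x^k\in\cC$, the variational inequality of the projection
in~\eqref{eq:x} gives
$G(\xi^k)^\top(x^{k+1}-x^k)\le-\Delta_k^2/(\gamma_x\delta)$. As $\nabla\ell$ is
$L$-Lipschitz on the convex set $\cC$,
\begin{equation}\label{eq:descent}
\ell(x^{k+1})-\ell(x^k)
\le\nabla\ell(x^k)^\top(x^{k+1}-x^k)+\frac L2\Delta_k^2
\le KE_k\Delta_k-\Big(\frac1{N\gamma_x\delta}-\frac L2\Big)\Delta_k^2 .
\end{equation}
Young's inequality, and convexity of the square applied to~\eqref{eq:track},
give
\[
KE_k\Delta_k\le\frac\mu2E_k^2+\frac{K^2}{2\mu}\Delta_k^2,\qquad
E_{k+1}^2\le(1-\mu)E_k^2+\frac{4L^2}{\mu}\Delta_k^2 .
\]
Choose $\eta:=w/\big(N(5L^2+K^2)\big)$, so that
$1/(N\gamma_x\delta)\ge(5L^2+K^2)/\mu$. Combining these bounds
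with~\eqref{eq:descent}, we find that $V_k:=\ell(x^k)+E_k^2$ satisfies
\[
V_{k+1}-V_k\le-\frac\mu2E_k^2-\Big(\frac{L^2}{\mu}-\frac L2\Big)\Delta_k^2
\le-\frac\mu2E_k^2-\frac12\Delta_k^2 .
\]
Since $V_k\ge\min_{\cC}\ell$, it follows that $E_k\to0$ and $\Delta_k\to0$.

By~\eqref{eq:dist}, every limit point of the bounded sequence $(\xi^k)$ has the
form $\xi^\star(x)$ with $x\in\cC$. Passing to the limit in~\eqref{eq:x} gives
$x=\cP_{\cC}[x-\gamma_xN\nabla\ell(x)]$, that is,
$\nabla\ell(x)^\top(x'-x)\ge0$ for all $x'\in\cC$. Thus all limit points lie in
$\Pi$, which proves~\eqref{eq:conv}. \qed

\section{Counterexamples}\label{sec:examples}

We now show that none of the three conditions left implicit
in~\cite[Thm.~1]{source} can be omitted. The first instance concerns the order
in which the step sizes are chosen. It satisfies our assumptions and those
of~\cite{source,extended}. Its cost is, up to a constant, the Kullback--Leibler
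divergence from the uniform density.

\begin{proposition}\label{prop:order}
Let $N=3$, let all entries of $\cA$ equal $1/3$, and let
\[
\cS=\cC_i=[-1,1],\qquad \phi(c)=\big(c,\ c^2-\tfrac13\big),\qquad
f(u)=\int_{\cS}p(c,u)\ln p(c,u)\,\mathrm dc .
\]
There exist $w,\alpha>0$ and $\xi^0\in\Xi$ such that, for every large integer
$j$, \eqref{eq:conv} fails with $\gamma_x=\delta=1/j$ and
$\gamma_y=\alpha/j^2$.
\end{proposition}
\noindent See Appendix~\ref{app:order} for the proof.

These step sizes enter every box
$(0,\bar\gamma_x)\times(0,\bar\gamma_y)\times(0,\bar\delta)$. Hence Theorem~1
of~\cite{source}, and likewise of~\cite{extended}, is false if its three bounds
are read as independent of the chosen step sizes. Moreover,
$\gamma_x\delta/\gamma_y$ is fixed along this sequence, so the condition
$\gamma_x\delta\le\eta\gamma_y$ is optimal up to the value of $\eta$.

\begin{example}[Periodic graph]
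Let $N=2$, $m=1$, $\phi\equiv0$, and
$\cA=\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$. Then
$Y_k:=(-1)^k(y_1^k-y_2^k)$ and $R_k:=(-1)^k(r_1^k-r_2^k)$ obey
\[
Y_{k+1}=Y_k+\gamma_yR_k,\qquad R_{k+1}=R_k+w(Y_{k+1}+Y_k),\qquad R_0=wY_0 .
\]
If $Y_0>0$, both sequences increase, so~\eqref{eq:conv} fails for all step
sizes.
\end{example}

\begin{example}[Smooth $\ell$, irregular $\nabla f$]
Let $\cS=\cC_i=[-1,1]$, $\phi(c)=(c,0)$, and
$f(u)=u_1-u_2^2\sin(u_1/u_2^2)$ with $f(u_1,0)=u_1$. Then $f$ is
differentiable, $\theta_2\equiv0$, and $\ell=\theta_1$ is smooth with
$\nabla\ell(0)\ne0$. Start from $x_i^0=0$ and $y_i^0=(0,1)$, with
$\gamma_yw<1$. Since $\partial_1f(0,u_2)=0$ for $u_2\ne0$, induction gives
$y_i^k=(0,(1-\gamma_yw)^k)$ and $x^k=0$. The agents thus remain at a point that
is not stationary.
\end{example}

\section{Conclusions}

The convergence of BILD-MACRO follows from one scalar error recursion and the
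descent lemma. It holds from every admissible initial condition, provided that
$\gamma_y$ and $\gamma_x\delta/\gamma_y$ are small. In particular, the
relaxation step can be omitted by taking $\delta=1$. The argument uses the
likelihood structure of~\cite{source} and does not cover the more general
estimation costs of~\cite{extended}.

\appendix

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Differentiating under the integral sign, the first three derivatives of $\ln Z$
at $u$ are the mean, the covariance, and the third central moment of $\phi$
under $p(\cdot,u)$. They are bounded uniformly in $u$, because
$\norm\phi\le B$ on $\cS$. This shows that $h$ is globally Lipschitz and gives
the first two relations in~\eqref{eq:reg}.

Being smooth and strongly convex, $\psi$ has a gradient that is a
diffeomorphism of $\R^m$. Hence
$\theta(x)=(\nabla\psi)^{-1}\big(\overline{\phi(x)}\big)$ is $C^2$, and so it
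is Lipschitz on $\cC$. By the chain rule,
\[
\nabla_{x_i}\ell(x)=\tfrac1N\nabla\phi(x_i)H(\theta(x))^{-1}\nabla f(\theta(x)).
\]
This is the last relation in~\eqref{eq:reg}, since $\cP_{\ge w}[H]=H$.

Finally, $\cP_{\ge w}$ is nonexpansive, and inversion is Lipschitz on
$\{M\succeq wI\}$ because $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$. Thus,
on bounded subsets of $\cX$, each $G_i$ is a product of bounded Lipschitz maps.
It follows that $G$ is Lipschitz there and that
$\nabla\ell=\frac1NG\circ\xi^\star$ is Lipschitz on $\cC$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

Equations~\eqref{eq:r}--\eqref{eq:q} and the initialization read
\begin{equation}\label{eq:s}
s^{k+1}=As^k+(A-I)h(y^k)-[\,\phi(x^{k+1})-\phi(x^k)\ \ \ 0\,],\qquad
s^0=-[\,\phi(x^0)\ \ 0\,].
\end{equation}

\emph{Disagreement.} We apply~\eqref{eq:semi} and~\eqref{eq:key}
to~\eqref{eq:y} and~\eqref{eq:s}. Since $r^k$ is a column of $s^k+h(y^k)$,
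\[
\dis{y^{k+1}}\le\rho\dis{y^k}+\gamma_y\big(\dis{s^k}+L\dis{y^k}\big),\qquad
\dis{s^{k+1}}\le\rho\dis{s^k}+2L\dis{y^k}+L\Delta_k .
\]
Add $\varepsilon$ times the second inequality to the first. With
$\rho=1-4\varepsilon L$ and $\gamma_y\le\varepsilon^2$, we get
\begin{equation}\label{eq:D}
D_{k+1}\le(1-\varepsilon L)D_k+\varepsilon L\Delta_k .
\end{equation}

\emph{Mean.} Averaging~\eqref{eq:s} gives
$\bar s^k=-[\,\overline{\phi(x^k)}\ \ 0\,]$ for all $k$. Therefore
\begin{equation}\label{eq:mean}
\bar y^{k+1}=\bar y^k-\gamma_y\Big(\overline{\nabla\psi(y^k)}
-\overline{\phi(x^k)}\Big).
\end{equation}
The map $u\mapsto u-\gamma_y\big(\nabla\psi(u)-\overline{\phi(x^k)}\big)$ fixes
$\theta(x^k)$. It is $(1-\gamma_yw)$-Lipschitz, because
$wI\preceq H\preceq LI$ and $\gamma_yL\le1$. Its value at $\bar y^k$ differs
from~\eqref{eq:mean} by at most $\gamma_yL\dis{y^k}$. Since
$\norm{\theta(x^{k+1})-\theta(x^k)}\le L\Delta_k$, we obtain
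\[
\norm{\bar y^{k+1}-\theta(x^{k+1})}
\le(1-\gamma_yw)\norm{\bar y^k-\theta(x^k)}+\gamma_yLD_k+L\Delta_k .
\]
Adding~\eqref{eq:D} proves~\eqref{eq:track}, because
$\gamma_y(L+w)\le2\varepsilon^2L\le\varepsilon L$.

\emph{Distance from $\xi^\star$.} Write $\theta^k:=\theta(x^k)$.
By~\eqref{eq:semi}, $\norm{y^k-\one\theta^k}\le\sqrt N E_k$. Since
$\bar s^k=-[\,\nabla\psi(\theta^k)\ \ 0\,]$, we also have
\[
[\,r^k\ \ \ q^k-\one H(\theta^k)\,]
=(s^k-\one\bar s^k)+\big(h(y^k)-\one h(\theta^k)\big).
\]
Hence~\eqref{eq:dist} holds with $b_1:=1/\varepsilon+(1+L)\sqrt N$.

\emph{Ultimate bound.} By~\eqref{eq:D},
$\limsup_kD_k\le\operatorname{diam}\cC$. By~\eqref{eq:mean}
and~\eqref{eq:reg},
$\norm{\bar y^{k+1}}\le(1-\gamma_yw)\norm{\bar y^k}+2\gamma_yB$, so
$\limsup_k\norm{\bar y^k}\le2B/w$. As $\theta$ is bounded on $\cC$,
\eqref{eq:bounded} follows. \qed

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}

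Let $\Sigma:=H-wI$. From $f(u)=u^\top\nabla\ln Z(u)-\ln Z(u)$ we get
$\nabla f(u)=\Sigma(u)u$. Suppose that all agents start from the same
$(x_i,y_i)=(z,u)$. They then stay synchronized, with
$r_i=\nabla\psi(u)-\phi(z)$ and $q_i=H(u)$, and $(z,u)\in\R^3$ evolves under
\[
F(z,u):=\Big(z+\delta\big(\cP_{[-1,1]}[z-\gamma_xa(z,u)]-z\big),\ \
u-\gamma_y\big(\nabla\psi(u)-\phi(z)\big)\Big),
\]
where $a(z,u):=\phi'(z)^\top H(u)^{-1}\Sigma(u)u$. Put
$\vartheta(z):=\theta(z,z,z)$. By~\eqref{eq:reg}, each entry of
$\nabla\ell(z,z,z)$ equals $a(z,\vartheta(z))/3$.

\emph{There is one synchronized point in $\Pi$.} With $t:=1/w$, the vector
$v:=w\vartheta(z)$ is the unique solution of $v+\nabla\ln Z(tv)=\phi(z)$. Here
$\nabla\ln Z(0)=0$ and $\Sigma(0)=\operatorname{diag}(\frac13,\frac4{45})$. By
the implicit function theorem, $v$ is smooth in $(z,t)$ near
$[-1,1]\times\{0\}$ and equals $\phi(z)$ at $t=0$. So, as $w\to\infty$,
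\[
w^2a(z,\vartheta(z))=\phi'(z)^\top\big(I+t\Sigma(tv)\big)^{-1}\Sigma(tv)\,v
\ \longrightarrow\ \tfrac13z+\tfrac8{45}z\big(z^2-\tfrac13\big)
\]
in $C^1([-1,1])$. The limit has derivative at least $37/135$. We can therefore
fix $w$ such that $z\mapsto a(z,\vartheta(z))$ is strictly increasing.

The symmetry $c\mapsto-c$ shows that $\vartheta(0)=(0,\nu)$ for some $\nu$, and
that $\Sigma(\vartheta(0))$ is diagonal. Its diagonal entries are positive
variances. Moreover $\nu<0$, since $\partial_2\psi(0,\cdot)$ is increasing,
vanishes at $0$, and equals $-\frac13$ at $\nu$. Hence
$a(z,\vartheta(0))=-\beta z$ for some $\beta>0$. In particular
$a(0,\vartheta(0))=0$, so $a(z,\vartheta(z))$ has the sign of $z$. Testing
stationarity with $x'=0$ shows that $(z,z,z)$ is stationary only for $z=0$. A
synchronized trajectory thus satisfies~\eqref{eq:conv} only if it converges to
the fixed point $\zeta:=(0,\vartheta(0))$ of $F$.

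\emph{This point is unstable.} Let
$\alpha:=\beta/(2\operatorname{tr}H(\vartheta(0)))$, and write $F_j$ for the
map $F$ with the step sizes of the statement. Near $\zeta$ the projection is
inactive and $F_j$ is smooth. Its Jacobian at $\zeta$ has trace
\[
3+\gamma_x\delta\beta-\gamma_y\operatorname{tr}H(\vartheta(0))
=3+\frac{\beta}{2j^2}>3,
\]
so it has an eigenvalue of modulus greater than one.

\emph{Almost no trajectory converges to it.} We follow the saddle-avoidance
argument of~\cite{lee}. For large $j$, the set
$\cK:=[-1,1]\times\{\norm u\le3B/w\}$ is invariant under $F_j$ and contains
$\zeta$ in its interior, by~\eqref{eq:reg}. On $\cK$, the map
$F_j-\mathrm{id}$ has Lipschitz constant $O(1/j)$. So, for all $j$ beyond some
$j_0$, $F_j|_{\cK}$ is injective with a Lipschitz inverse, and preimages of
null sets are null.

We use the center-stable manifold theorem~\cite[Thm.~III.7]{shub} in the
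following form. If a smooth local diffeomorphism has a fixed point with an
eigenvalue of modulus greater than one, then the points whose forward orbits
stay in a small enough neighborhood of it lie in a $C^1$ disc of positive
codimension. Let $W_j$ be this disc for $F_j$ at $\zeta$. Every point of $\cK$
whose orbit under some $F_j$, $j\ge j_0$, converges to $\zeta$ lies in the null
set
\[
\bigcup_{j\ge j_0}\ \bigcup_{k\ge0}\ (F_j|_{\cK})^{-k}(W_j).
\]
Any other point of $\cK$ gives the required $\xi^0$. \qed

\end{document}
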